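\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\bb}{\mathcal{B}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\Flip}{\mathsf{Flip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Opponent Indifference in the Long Run:\\ A Theoretical Case for Virtual Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rating system is \emph{opponent indifferent} if players gain nothing by choosing whom to play.
Bodwin and Zhang proved that a one-dimensional, memoryless, zero-sum system can have this property only if its skill curve is \emph{separable}, which excludes the Elo curve.
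They asked what changes when the system may keep memory or hidden ratings.

We study this question for $N$ players with fixed true ratings in a known bounded range, measured relative to one reference player.
An adversary who knows the true ratings and the state of the system chooses all pairings adaptively, subject only to the games of each round forming a connected graph.
For continuous, strictly increasing skill curves, we prove:
\begin{itemize}
\item Exact indifference remains impossible.
Unless the curve is separable, in any system whose ratings respond to skill, one player can shift the distribution of the ratings after round $n$ by at least $e^{-O(n)}$.
\item Long-run indifference is possible for \emph{every} such curve.
From the adversary's games one can produce \emph{virtual games}, distributed exactly as independent games between any desired pairs.
Any rating system can be run on these, and then the distribution of a player's long-run average rating does not depend on the schedule.
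\item For a translation-invariant curve, virtual games can be produced with exponential tails on every rating range if and only if the curve is real analytic with positive derivative.
In that case a virtual game takes $\mathrm{poly}(N)$ expected rounds, and the adversary's influence is $e^{-\Omega(n)}$, matching the lower bound.
For the Elo curve, exponentially small influence is achievable with no known bound on the ratings.
\end{itemize}
\end{abstract}

\section{Introduction}

Players of chess and of online games care about their ratings, and they often have a say in whom they play.
A player can look for opponents who seem overrated, or prefer one kind of opponent after a lucky streak and another after an unlucky one.
In simulations of Elo, opponent selection can lift a weaker player above a stronger one \cite{SCPB26}.

Bodwin and Zhang \cite{BZ23} began the theory of rating systems that resist these attacks.
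They call a system \emph{opponent indifferent} if a player's expected gain from a game is the same against every correctly rated opponent.
Among one-dimensional, memoryless, zero-sum systems, they found that this forces the probability that a player of true rating $x$ beats one of true rating $y$ to be \emph{separable}, that is, of the form $\beta(x)-\beta(y)+\frac12$.
Separable curves are a poor model of most games.
They do not allow even four players, each of whom beats the previous one $75\%$ of the time.
Bodwin and Zhang therefore weakened the requirement to opponents of similar strength, which led them to the Sonas system.

Their paper poses three questions.
What is possible outside their class of systems?
Does it help to separate a displayed rating from a hidden one?
And can indifference be combined with fast convergence?
We show that no system can be exactly indifferent for a non-separable curve.
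However, a system with hidden state can make the effect of opponent selection vanish in the long run, and for curves like Elo's it can do so exponentially fast.
This holds even when opponents are misrated and all players collude on the schedule.

\subsection{Our Model of Rating Systems}

In this paper, a \emph{skill curve} is a continuous function $\sigma:\rr^2\to(0,1)$ that is strictly increasing in its first argument and satisfies $\sigma(x,y)+\sigma(y,x)=1$.\footnote{Bodwin and Zhang also allow flat regions. We exclude them, because an adversary could schedule only games that fail to distinguish two different true ratings.}
It is \emph{translation invariant} if it depends only on $x-y$, and we then write $\sigma(x-y)$.
In suitable units, the Elo curve is $\sigma(x)=1/(1+e^{-x})$.

\begin{definition}[Leagues and Schedulers]
A \textbf{league} has $N\ge3$ players, whose fixed true ratings form a vector in
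$$\Theta_L:=\{\theta\in[-L,L]^N:\theta_N=0\},\qquad L>0.$$
For a pair $g=(a,b)$ with $a<b$, let $p_g(\theta):=\sigma(\theta_a,\theta_b)$.
Games are played one at a time.
The \textbf{scheduler} picks the pair $g_t$ for game $t$, and the outcome $X_t\in\{0,1\}$ equals $1$ with probability $p_{g_t}(\theta)$ given the past.
The scheduler may use $\theta$, all earlier outcomes, all coins already tossed by the rating system, and its own randomness.
Games are grouped into \textbf{rounds}.
Each round is finite, and its pairs must form a connected graph on the $N$ players.
\end{definition}

One can think of a round as a monthly rating period, and of the scheduler as the joint strategy of all players.
Some connectivity is needed, since groups that never meet cannot be compared.
The condition $\theta_N=0$ is only a normalization for translation-invariant curves; for other curves it says that one reference player has known strength.
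We assume that no games are thrown.

\begin{definition}[Rating Systems and Advantage]
A \textbf{rating system} is any randomized online algorithm that knows $\sigma,N,L$, observes the pairs and outcomes, and displays ratings $R_n\in\rr^N$ after each round $n$.
Its \textbf{advantage} $\adv_n$ is the supremum, over $\theta\in\Theta_L$ and over two schedulers, of the total variation distance between the two resulting laws of
$$(R_n,R_{n+1},R_{n+2},\dots).$$
\end{definition}

Thus, if a coalition has any $[0,1]$-valued utility that depends on the ratings from round $n$ onward, opponent selection is worth at most $\adv_n$ to it.
The attack that motivates \cite{BZ23} is to steer the fluctuations of one's rating so as to raise its average.
If $\adv_n\to0$, this attack gains nothing in the long run.
Indeed, a player's long-run average rating (defined as a $\limsup$) is a function of $(R_n,R_{n+1},\dots)$ for every $n$, so its law is exactly the same under all schedulers.

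\subsection{Virtual Games and Our Results}

\subsubsection{Exact Indifference and First Main Result}

A system that ignores the games has advantage $0$, so a lower bound must exclude it.
Call a system \emph{responsive} if, for all $\theta\ne\theta'$ and every schedule that repeats one fixed round, the total variation distance between the laws of $R_n$ under $\theta$ and $\theta'$ has positive $\liminf$.
Any system whose ratings converge to the true ratings is responsive.

\begin{theorem}[First Main Result]\label{thm:lower}
Suppose $\sigma$ is not separable on $[-L,L]$.
There is a constant $C=C(\sigma,L)$ such that every responsive rating system has $\adv_n\ge C^{-n}$ for all large $n$.
Moreover, for no $n$ can player $1$'s expected rating after $n$ rounds be independent of the scheduler and strictly increasing in $\theta_1$ throughout $\Theta_L$.
\end{theorem}

The attack uses a single player who chooses between two opponents, and it works even if the system is told the true ratings of everyone else.
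So the impossibility result of \cite{BZ23} survives the addition of memory, extra dimensions, randomness and hidden ratings.
But the advantage that it guarantees is tiny, and this turns out to be the true order of the obstruction for the Elo curve.

\subsubsection{Long-Run Indifference and Second Main Result}

Our approach is to rate the players on games that the system manufactures.

\begin{definition}[Virtual Games]
A \textbf{virtual game} for a pair $g$ is a randomized procedure that watches an almost surely finite number of rounds and outputs a bit.
For every $\theta\in\Theta_L$ and every scheduler, the bit must equal $1$ with probability exactly $p_g(\theta)$.
\end{definition}

The two players in $g$ need not ever meet.
The scheduler can affect how long a virtual game takes, but not the distribution of its result.

\begin{theorem}[Second Main Result]\label{thm:general}
For every skill curve and all $N,L$:
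\begin{enumerate}
\item[(a)] Every pair has a virtual game.
\item[(b)] For every rating system $\bb$, there are a rating system with $\adv_n\to0$ and a nondecreasing function $k(n)\to\infty$ with the following property.
Under every $\theta\in\Theta_L$ and every scheduler, almost surely $R_n=H_{k(n)}$ for all large $n$, where $(H_k)$ has exactly the law of the ratings that $\bb$ displays when every round is a round robin in a fixed order.
\end{enumerate}
\end{theorem}

Here $\bb$ can be Elo, Glicko, maximum likelihood, or anything else.
A designer can choose a system on the assumption that the schedule is fair, and then remove that assumption by a black-box transformation.

\subsubsection{Exponential Indifference and Third Main Result}

Theorem \ref{thm:general} gives no rate.
Our next result characterizes the translation-invariant curves for which virtual games are fast.

\begin{theorem}[Third Main Result]\label{thm:fast}
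Let $\sigma$ be a translation-invariant skill curve.
\begin{enumerate}
\item[(a)] Suppose $\sigma$ is real analytic and $\sigma'>0$.
Then every pair has a virtual game whose duration $\tau$, in rounds, satisfies $\E e^{\tau/K}\le2$.
Here $1\le K\le C(\sigma,L)\,N^{c_0}$, and $c_0$ is an absolute constant.
With $K':=KN^2$, Theorem \ref{thm:general}(b) holds with
$$k(n)=\lfloor n/K'\rfloor\qquad\text{and}\qquad\adv_n\le K'e^{-n/K'}.$$
\item[(b)] Conversely, suppose that for some $N$ and every $L$, every pair has a virtual game whose duration has an exponential tail.
Then $\sigma$ is real analytic and $\sigma'>0$.
\end{enumerate}
\end{theorem}

Part (a) covers the logistic and Gaussian curves.
For example, let $\bb$ display $\sigma^{-1}$ of each player's win frequency against player $N$, with the frequency clipped to $[\sigma(-L),\sigma(L)]$.
For a fixed league, the transformed system has root mean square error $O(n^{-1/2})$ under every scheduler, and its advantage is $e^{-\Omega(n)}$.
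No curve in part (a) is separable on $[-L,L]$: differentiating in $x$ and $y$ would give $\sigma''=0$ near $0$, hence everywhere, whereas $\sigma$ is bounded and nonconstant.
So by Theorem \ref{thm:lower}, \emph{the optimal advantage of a responsive system for these curves is $e^{-\Theta(n)}$.}

Our exponent $c_0$ is large, and we do not propose the construction for practical use.
Some polynomial dependence on $N$ is unavoidable.\footnote{Let every round be the path $1,2,\dots,N$. The outcome distributions for $\theta=0$ and for $\theta_a=L(N-a)/N$ have Kullback--Leibler divergence $O(1/N)$ per round, while their values of $p_{(1,N)}$ differ by a constant. Hence $K=\Omega(N)$.}
The expected computation per virtual game is also polynomial in $N$, in a unit-cost real arithmetic model (Lemma \ref{lem:time}).

The concern of \cite{BZ23} is with \emph{full scale}: a curve should allow infinitely long chains of clearly stronger players.
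For the Elo curve, a single system can handle the entire rating line.

\begin{theorem}[Full Scale]\label{thm:full}
For the Elo curve and every $N$, there is a rating system that is not given $L$ and has the following properties for every $L$.
For all $\theta\in\Theta_L$ and all schedulers, $R_n\to\theta$ almost surely.
Its advantage over $\Theta_L$ is $e^{-\Theta(n)}$, with constants depending on $N$ and $L$.
\end{theorem}

\subsubsection{Overview of the Construction}

If the schedule were fixed, virtual games would be an instance of the \emph{Bernoulli factory} problem of making a coin of bias $f(p)$ from coins of unknown bias $p$.
An adaptive scheduler can defeat an ordinary factory.
It watches the computation, and if it dislikes the likely result, it stops supplying the games that are needed to finish.
Restarting on other games then biases the output.

Our procedure never restarts.
Its state is a \emph{function} $V$ of the unknown ratings, which records that it owes an output of mean proportional to $V(\theta)$.
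Whichever pair $g$ is scheduled, it can add $b(z)(X-p_g(z))$ to $V(z)$, for any function $b$ chosen before the outcome $X$.
At $z=\theta$ this is a fair bet.
We choose bets that, with high probability, bring $V$ uniformly close to a constant.
The constant can be paid with the system's own coins.
The small remainder is paid, with small probability, by a recursive call.
The main work is to find a norm on functions in which each stage shrinks the remainder, and in which later stages are no more expensive than the first.

\subsection{Further Details on Previous Work}

\paragraph{Rating Systems.}
The closest work is \cite{BZ23}.
Ebtekar and Liu \cite{EL21} study the different problem of players who lose on purpose.
The Urnings system \cite{BMH22} has a known stationary distribution under the logistic model.
It corrects for adaptive matchmaking by a Metropolis--Hastings step, which needs the pairing probabilities.
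Our scheduler is unknown to the system and may depend on the true ratings.

\paragraph{Bernoulli Factories.}
Keane and O'Brien \cite{KO94} determined which functions of one coin can be simulated.
Nacu and Peres \cite{NP05} showed that exponential tails correspond to analyticity, and Paes Leme and Schneider \cite{PS22} treat several coins.
Dughmi, Hartline, Kleinberg and Niazadeh \cite{DHKN17} introduced factories as a tool for black-box reductions in mechanism design.
In these works the algorithm decides which coin to toss.
Theorems \ref{thm:general} and \ref{thm:fast} are analogues of \cite{KO94,NP05} in which an adversary decides.
We use the Nacu--Peres theorem as a subroutine, and we adapt their proof of its converse.
Paying a remainder with small probability is a standard debiasing device \cite{RG15}, and our truncation argument for recursive samplers follows Huber \cite{Huber17}.

\paragraph{Adversarial and Adaptive Data.}
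In a generalized Santha--Vazirani source, an adversary adaptively chooses among known dice.
Martingales extract nearly fair bits from such sources, sometimes with exponentially small error \cite{BEG17,BBEG17}.
There the choices are hidden and the target bias is known, while here the choices are visible and the target bias is unknown.
In statistics, predictable weights are used to obtain bias bounds and normal limits from adaptively collected data \cite{DMST18,HHZ21,LKW23}.
Our routing step is in the spirit of the decorrelation method of \cite{DMST18}, and it computes its weights by the local balancing idea of Awerbuch and Leighton \cite{AL94}.

\subsection{Open Problems and Future Directions}

\begin{enumerate}
\item If every round is an expander, can one produce $N/\mathrm{polylog}(N)$ virtual games per round?
\item What is the best advantage when true ratings drift and players privately observe the drift?
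\item How fast can the advantage decay for smooth curves that are not analytic?
Theorem \ref{thm:fast}(b) rules out only the route through fast virtual games.
\end{enumerate}

\section{Preliminaries}

Conditioned on the past, the continuation of a scheduler is again a scheduler.
So a guarantee that holds for all schedulers also holds conditionally, when a procedure is started at the beginning of any round.
In particular, successive virtual games for prescribed pairs have independent results.

Our procedures ignore any game between players who are already connected by earlier games of the same round.
This decision is made before the outcome is seen.
In all upper bounds we may therefore assume that \emph{each round consists of $N-1$ games forming a spanning tree}.
After $m$ rounds, call a pair \emph{frequent} if it has played at least $m/N^2$ times, and let $\hat p_g$ be its average outcome.

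\begin{lemma}\label{lem:frequent}
After $m$ rounds, the frequent pairs form a connected graph.
For $\xi>0$, the probability that some frequent pair has $|\hat p_g-p_g(\theta)|\ge\xi$ is at most $N^2m\exp(-2m\xi^2/N^2)$.
\end{lemma}
\begin{proof}
Every cut is crossed by at least $m$ games and by fewer than $N^2$ pairs, so it is crossed by a frequent pair.
The successive outcomes of each pair can be read from an independent sequence of coins sampled in advance, of which at most $m$ are used.
Apply Hoeffding's inequality to each prefix of length between $m/N^2$ and $m$, and take a union bound.
\end{proof}

We use the following result \cite[Theorem 2 and Proposition 21]{NP05}.

\begin{theorem}[Nacu and Peres]\label{thm:np}
Let $I\subset(0,1)$ be a closed interval, and let $f:I\to(0,1)$ be real analytic.
There is an algorithm that reads independent coins of unknown bias $p\in I$, uses no other randomness, and outputs a coin of bias $f(p)$.
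The number $Q$ of coins that it reads has an exponential tail, uniformly over $p\in I$.
\end{theorem}

We call this algorithm the \emph{factory} for $f$.
We will feed it coins whose costs are correlated with their values.

\begin{lemma}\label{lem:factory}
For $f,I$ as above, there is a constant $A\ge2$ such that $\E Q\le A$ and the following holds.
Suppose that each input coin, conditionally on the past, has bias $p\in I$ and a cost $Y\ge0$ with $\E e^Y\le1+\psi$, where $\psi\le1/A$.
Then the total cost $S$ of the coins read by the factory satisfies $\E e^S\le1+A\psi$.
\end{lemma}
\begin{proof}
Choose $\mu>0$ with $I\subseteq[\mu,1-\mu]$.
For an input coin $X$ and $x\in\{0,1\}$, conditionally on the past,
$$\E\big[e^Y1_{X=x}\big]\le\Pr[X=x]+\E[e^Y-1]\le\Pr[X=x]\,(1+\psi/\mu).$$
Multiply these bounds along each input string on which the factory halts, and sum over the strings.
This gives $\E e^S\le\E(1+\psi/\mu)^Q$.
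By Theorem \ref{thm:np}, there are $\psi_0>0$ and $B_0\ge1$ with $\E(1+\psi_0/\mu)^Q\le B_0$ for all $p\in I$.
Hence $\E Q\le B_0/\psi_0$.
By convexity, $\E(1+\psi/\mu)^Q\le1+B_0\psi/\psi_0$ for $\psi\le\psi_0$.
Take $A=\max(2,B_0/\psi_0)$.
\end{proof}

\section{Impossibility of Exact Indifference}

In this section we prove Theorem \ref{thm:lower}.
The first step is to restate non-separability as linear independence.

\begin{lemma}\label{lem:basis}
If $\sigma$ is not separable on $[-L,L]$, then there are $x_1,x_2,x_3,y\in[-L,L]$ such that the vectors $\mathbf1=(1,1,1)$, $\mathbf p=(\sigma(x_i,0))_i$ and $\mathbf p'=(\sigma(x_i,y))_i$ form a basis of $\rr^3$.
\end{lemma}
\begin{proof}
Let $u(x)=\sigma(x,0)$, which is strictly increasing.
If the conclusion fails, then on $[-L,L]$ every function $\sigma(\cdot,y)$ is a linear combination of $1$ and $u$.
Since $\sigma(y,y)=\frac12$, we get $\sigma(x,y)=\frac12+b(y)(u(x)-u(y))$ for some function $b$.
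The identity $\sigma(x,y)+\sigma(y,x)=1$ now forces $b$ to be constant, so $\sigma$ is separable.
\end{proof}

Let $\theta^i=(x_i,y,0,\dots,0)$.
Call a scheduler \emph{simple} if in each round players $2,\dots,N-1$ play $N$ in order, and then player $1$ plays either $2$ or $N$, with the choice depending only on player $1$'s own record of opponents and results.
Let $\pi_0$ be the simple scheduler in which player $1$ always plays $N$.

\begin{lemma}\label{lem:lower}
There is a constant $C_1=C_1(\sigma,L)$ such that the following holds for every rating system and every $n\ge1$.
Let $Z$ be a real function of $R_n$.
Suppose that, under each $\theta^i$, the expectations of $Z$ under simple schedulers are finite and differ by at most $\alpha$.
Then under $\pi_0$, the expectations of $Z$ at $\theta^1$ and at $\theta^2$ differ by at most $C_1^n\alpha$.
\end{lemma}
\begin{proof}
The system's coins and the games not involving player $1$ are independent of player $1$'s record, and their law does not depend on $i$.
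Averaging over them, we may treat $Z$ as a fixed function of the record after $n$ rounds.

For a record $h$ of length $t\le n$, let $v_h\in\rr^3$ list the expectations of $Z$ under $\theta^1,\theta^2,\theta^3$ when player $1$ continues from $h$ by always playing $N$.
For $t<n$, define $v'_h$ in the same way, except that the next game is against player $2$.
All distances below are in $\ell_\infty$.
Let $s_t$ be the largest distance from any $v_h$ with $|h|=t$ to the line $\rr\mathbf1$.
Then $s_n=0$.

Fix $h$ of length $t<n$.
Consider the two simple schedulers that follow the choices in $h$ for as long as the results agree with $h$, make different choices on reaching $h$, and otherwise choose $N$.
They reach $h$ with probability at least $\mu^n$, where $\mu=\sigma(-L,L)$.
Therefore
$$\|v_h-v'_h\|_\infty\le\alpha\mu^{-n}.$$

Coordinatewise, we have $v_h=\mathbf p\,v_{h^+}+(\mathbf1-\mathbf p)\,v_{h^-}$, where $h^\pm$ extend $h$ by a win or a loss against $N$.
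So $v_h$ is within $s_{t+1}$ of the plane spanned by $\mathbf1,\mathbf p$.
Likewise, $v'_h$ is within $s_{t+1}$ of the plane spanned by $\mathbf1,\mathbf p'$.
By Lemma \ref{lem:basis}, these planes meet exactly in $\rr\mathbf1$.
Hence, for a constant $A_0\ge1$, the distance of any vector from $\rr\mathbf1$ is at most $A_0$ times the larger of its distances from the two planes.
This gives
$$s_t\le A_0\left(s_{t+1}+\alpha\mu^{-n}\right),$$
and so $s_0\le n(A_0/\mu)^n\alpha$.
The difference in the statement is at most $2s_0$, so we can take $C_1=2A_0/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $Z$ be the indicator of an event that attains the total variation distance between the laws of $R_n$ at $\theta^1$ and $\theta^2$ under $\pi_0$.
By Lemma \ref{lem:lower}, this distance is at most $C_1^n\adv_n$.
For a responsive system, it follows that $\adv_n\ge(2C_1)^{-n}$ for large $n$.
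For the second claim, apply the lemma with $\alpha=0$ and with $Z$ equal to player $1$'s rating, and note that $x_1\ne x_2$.
\end{proof}

\section{Virtual Games}

We now prove Theorem \ref{thm:general}.
The reduction in Section \ref{sec:reduction} is stated for a general norm, since we will use it again in Section \ref{sec:fast}.

\subsection{From Shrinkers to Virtual Games}\label{sec:reduction}

Let $\Theta$ be a set of true rating vectors.
Let $\hh$ be a real normed space of functions that are defined and real on $\Theta$, with $|V(\theta)|\le\|V\|$ for all $\theta\in\Theta$.

\begin{definition}[Shrinkers]
Let $G\ge1$ and $0<\delta\le\frac12$.
A \textbf{$(G,\delta)$-shrinker} takes $V\in\hh$ with $\|V\|\le1$ and watches an almost surely finite number of rounds.
It returns $v\in[-1,1]$ and $D\in\hh$, and it reports success or failure.
For every $\theta\in\Theta$ and every scheduler, it must satisfy:
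\begin{enumerate}
\item[(S1)] $\E[v+D(\theta)]=V(\theta)$;
\item[(S2)] $\|D\|\le G$ always, and $\|D\|\le G\delta$ on success;
\item[(S3)] the probability of failure is at most $\delta$.
\end{enumerate}
\end{definition}

A \emph{sign for $x$} is a $\pm1$ random variable of mean $x$, or equivalently a coin of bias $(1+x)/2$.
The factory for $f(p)=2p-\frac12$ on $[\frac38,\frac58]$ turns signs for $x$ into a sign for $2x$, whenever $|x|\le\frac14$.
We call it the \emph{doubler}.
From now on, $A$ denotes its absolute constant from Lemma \ref{lem:factory}.
Given $G$, set
\begin{equation}\label{eq:params}
q=\frac1{4G},\qquad J=\lceil\log_2(8G^2)\rceil,\qquad\delta=\frac{A^{-J}}8.
\end{equation}
Note that $1/\delta\le8(16G^2)^{\log_2A}$ is polynomial in $G$.

Given a $(G,\delta)$-shrinker, we define a procedure $\Flip(V,j)$ for $\|V\|\le1$ and $1\le j\le J$.
Its task is to return a sign for $2^{-j}V(\theta)$.
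\begin{itemize}
\item If $j<J$, run the doubler on the outputs of successive calls to $\Flip(V,j+1)$.
\item If $j=J$, run the shrinker on $V$ to get $(v,D)$, and then toss a fresh coin.
\begin{itemize}
\item With probability $1-q$, return a sign for $2^{-J}v/(1-q)$, using the system's own randomness.
\item With probability $q$, return $\Flip(D/q,\,J)$ if the shrinker succeeded, and $\Flip(2^{1-J}D/q,\,1)$ if it failed.
\end{itemize}
\end{itemize}
The last two calls are legal, since by (S2) their arguments have norm at most $4G^2\delta\le1$ and $8G^22^{-J}\le1$ respectively.
Both ask for a sign for $2^{-J}D(\theta)/q$.

\begin{lemma}\label{lem:flip}
Fix $\theta\in\Theta$.
Under every scheduler, $\Flip(V,j)$ halts almost surely and returns a sign for $2^{-j}V(\theta)$.
Suppose also that each run of the shrinker is charged a cost $Y\ge0$ with $\E e^Y\le1+\delta$, for all inputs and schedulers.
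Then the total cost $S$ of $\Flip(V,j)$ satisfies $\E e^S\le1+A^{-j}$.
\end{lemma}
\begin{proof}
Let $\Flip_s$ be the variant in which calls at recursion depth $s$ are answered at no cost by an oracle, which knows $\theta$ and returns a fresh sign of the required mean.
We first prove all the claims for $\Flip_s$, by induction on $s$, simultaneously for all $V$, $j$ and schedulers.
The case $s=0$ is immediate.

For the inductive step with $j<J$, use Theorem \ref{thm:np} and Lemma \ref{lem:factory} with $\psi=A^{-j-1}$.
For $j=J$, the output has mean $2^{-J}\E[v+D(\theta)]=2^{-J}V(\theta)$ by (S1).
By (S3), we have $\E[e^Y1_{\rm fail}]\le\Pr[{\rm fail}]+\E[e^Y-1]\le2\delta$.
Thus
\begin{align*}
\E e^S&\le\E\left[e^Y\left(1+qA^{-J}+q1_{\rm fail}\right)\right]\tag*{Inductive Hypothesis}\\
&\le(1+\delta)(1+2\delta)+\delta/2\tag*{$q\le\frac14$ and $A^{-J}=8\delta$}\\
&\le1+A^{-J}.
\end{align*}

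Next we remove the oracle.
The constant cost $Y=\ln(1+\delta)$ is always allowed, so the number of shrinker runs in $\Flip_s$ has an exponential tail, uniformly in $s$.
Among any $J$ consecutive ancestors of a call, one has $j=J$.
Hence an oracle call is preceded by at least $\lfloor s/J\rfloor$ shrinker runs, and the probability that the oracle is used tends to $0$ as $s\to\infty$.
Couple $\Flip$ with $\Flip_s$ until the first oracle call, continuing the scheduler arbitrarily after that call.
It follows that $\Flip$ halts almost surely and has the stated mean.
The cost bound follows by monotone convergence.
\end{proof}

\begin{corollary}\label{cor:game}
Suppose that $\Theta=\Theta_L$ and that $p_g\in\hh$ has norm at most $B$, where $B\ge1$.
Then $g$ has a virtual game.
For costs as in Lemma \ref{lem:flip}, its total cost $S$ satisfies $\E e^{S/A'}\le2$, where $A'$ depends only on $\sigma,L,B$.
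\end{corollary}
\begin{proof}
$\Flip(p_g/B,1)$ is a coin of bias $\frac12+p_g(\theta)/(4B)$, and $p_g(\theta)\in[\sigma(-L,L),\sigma(L,-L)]$.
Feed such coins to the factory for $f(x)=4B(x-\frac12)$ on the corresponding closed interval, and let $A'$ be its constant from Lemma \ref{lem:factory}.
By Jensen's inequality, the cost $S'$ of one coin satisfies $\E e^{S'/A'}\le2^{1/A'}\le1+1/A'$.
Now apply Lemma \ref{lem:factory} with $\psi=1/A'$.
\end{proof}

\subsection{A Shrinker for Every Skill Curve}

\begin{lemma}\label{lem:continuous}
Let $\hh$ be the space of continuous functions on $\Theta_L$, with the supremum norm.
For every $\delta\in(0,\frac12]$, there is a $(4,\delta)$-shrinker.
On each input, it watches a fixed number of rounds and has finitely many possible outputs.
\end{lemma}
\begin{proof}
For a spanning tree $T$, the map $z\mapsto(p_g(z))_{g\in T}$ is injective on $\Theta_L$.
Indeed, starting from $z_N=0$, strict monotonicity determines the coordinates one edge at a time.
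By compactness, its inverse is uniformly continuous.
There are finitely many trees, so there is $\beta>0$ such that for all $z,c\in\Theta_L$ and all $T$,
\begin{equation}\label{eq:separate}
|V(z)-V(c)|\ge\delta\quad\Longrightarrow\quad\sum_{g\in T}(p_g(z)-p_g(c))^2\ge\beta.
\end{equation}
Let $\Gamma=\ln(1/\delta)/\beta$.

\emph{Pilot phase.}
Watch a fixed number of rounds.
Choose a spanning tree $T$ of frequent pairs, and choose $c\in\Theta_L$ minimizing $\max_{g\in T}|p_g(c)-\hat p_g|$, breaking ties by a fixed rule.
Then $\max_{g\in T}|p_g(c)-p_g(\theta)|\le2\max_{g\in T}|\hat p_g-p_g(\theta)|$.
By Lemma \ref{lem:frequent} and uniform continuity, we can fix the length of this phase so that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:pilot1}
|p_g(c)-p_g(\theta)|\le\frac1{4\Gamma N}\quad\text{for all pairs }g.
\end{equation}

\emph{Betting phase.}
Watch $m$ more rounds, where $m\ge\max(10\Gamma,\,32\Gamma^2N^6/\delta)$.
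Put $\eta=\Gamma/m$ and $\Delta_g(z)=p_g(z)-p_g(c)$.
Over the games $t$ of this phase, maintain
$$W(z)=\prod_t\Big(1+\eta\Delta_{g_t}(z)\big(X_t-p_{g_t}(z)\big)\Big),\qquad S_g=\sum_{t:\,g_t=g}\big(X_t-p_g(c)\big).$$
If ever $\eta\sum_g|S_g|>\frac12$, report failure and ignore the rest of the phase.
In either case, return $v=V(c)$ and $D=(V-V(c))W$.

Given the pilot phase, $W(\theta)$ is a martingale that starts at $1$ and is stopped at a bounded time.
This gives (S1).

Every factor of $W$ is positive, and $\eta\sum_g|S_g|$ never exceeds $\frac12+\eta\le0.6$.
Using $1+x\le e^x$ and $X_t-p_{g_t}(z)=X_t-p_{g_t}(c)-\Delta_{g_t}(z)$, we get
$$0\le W(z)\le\exp\Big(\eta\sum_g|S_g|-\eta\sum_t\Delta_{g_t}(z)^2\Big)\le2\exp\Big(-\eta\sum_t\Delta_{g_t}(z)^2\Big).$$
So $\|D\|\le4$ always.
On success, all $m$ rounds are used.
Then for each $z$, either $|V(z)-V(c)|<\delta$, or (\ref{eq:separate}) gives $W(z)\le2e^{-\Gamma\beta}=2\delta$.
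In both cases $|D(z)|\le4\delta$, which gives (S2).

Finally, suppose that (\ref{eq:pilot1}) holds.
Let $Z_g$ be the martingale obtained from $S_g$ by replacing $p_g(c)$ with $p_g(\theta)$.
The phase has fewer than $mN$ games, so $\eta\sum_g|S_g-Z_g|\le\frac14$.
Failure therefore requires some $|Z_g|$ to exceed $1/(4\eta N^2)$.
Each $Z_g$ has variance at most $m$.
By Doob's maximal inequality and a union bound, failure has probability at most $16\eta^2N^6m\le\delta/2$.
This gives (S3).
\end{proof}

\subsection{From Virtual Games to Rating Systems}\label{sec:systems}

The scheduler can influence when a virtual game finishes, so we release the results on a fixed timetable.
Produce virtual games one after another, cycling through all $\binom N2$ pairs, and feed them to $\bb$.
Let $H_k$ be the ratings of $\bb$ after $k$ virtual round robins, and let $T_k$ be the real round in which they become available, with $H_0=0$ and $T_0=0$.
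The law of $(H_k)$ is exactly its law in a real round robin, whatever the scheduler does.

Given a timetable $k(n)$, display $R_n=H_{k(n)}$ if $T_{k(n)}\le n$, and display the latest available ratings otherwise.
Comparing each of two schedulers with the sequence $(H_{k(m)})_{m\ge n}$ gives
\begin{equation}\label{eq:late}
\adv_n\le2\varepsilon_n,\qquad\text{where}\quad\varepsilon_n:=\sup\Pr\big[T_{k(m)}>m\text{ for some }m\ge n\big].
\end{equation}
The supremum is over $\theta\in\Theta_L$ and schedulers.
If $\varepsilon_n\to0$, then almost surely $R_n=H_{k(n)}$ for all large $n$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Part (a) follows from Lemma \ref{lem:continuous} and Corollary \ref{cor:game}.

For (b), charge the constant cost $\ln(1+\delta)$ in Corollary \ref{cor:game}.
This shows that the number of shrinker runs in a virtual game has an exponential tail, uniformly over $\theta$ and schedulers.
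By the last sentence of Lemma \ref{lem:continuous}, the inputs of the first $s$ runs lie in a finite set, so their total duration is bounded by a function of $s$.
Hence $\Pr[T_k>n]\to0$ as $n\to\infty$ for each $k$, again uniformly.
Choose $0=n_0<n_1<n_2<\cdots$ so that always $\Pr[T_k>n_k]\le2^{-k}$, and let $k(n)=\max\{k:n_k\le n\}$.
Then $\varepsilon_n\le2^{1-k(n)}\to0$.
\end{proof}

\section{Fast Virtual Games}\label{sec:fast}

In Lemma \ref{lem:continuous}, the remainder $D$ can vary much more sharply than $V$, so later stages can be much slower.
To prevent this, we measure functions on a fixed complex neighborhood of the real ratings.
Throughout this section $\sigma$ is translation invariant.
We treat two settings together:
\begin{itemize}
\item \emph{Bounded setting:} $\sigma$ is real analytic with $\sigma'>0$, $\Theta=\Theta_L$, and $\Lambda=L+1$.
\item \emph{Full scale setting:} $\sigma$ is the Elo curve, $\Theta=\bigcup_L\Theta_L$, and $\Lambda=\infty$.
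\end{itemize}

\subsection{The Function Space}

Let $\Omega=\{x\in\mathbb C:|\operatorname{Re}x|<\Lambda+1,\ |\operatorname{Im}x|<\rho\}$, with $\rho$ given by the following lemma.
Its proof is elementary and appears in Appendix \ref{app}.

\begin{lemma}\label{lem:curve}
On the strip $|\operatorname{Im}x|\le\frac14$, we have $\frac12\min(1,|x|)\le|\tanh x|\le1$ and $|\tanh'x|\le2$.

In either setting, there are $\rho\in(0,\frac14]$, $B\ge1$ and a nonincreasing function $\kappa:[0,\infty)\to(0,1]$, all independent of $N$, such that $\sigma$ is holomorphic on $\Omega-\Omega$ with $|\sigma|,|\sigma'|\le B$, and
\begin{equation}\label{eq:star}
|\sigma(x)-\sigma(d)|\ge\kappa(\ell)\min(1,|x-d|)
\end{equation}
for all $x\in\Omega-\Omega$, all finite $\ell\in[0,\Lambda]$, and all $d\in[-2\ell,2\ell]$.
\end{lemma}

Let $\hh$ be the space of bounded holomorphic functions of $(z_1,\dots,z_{N-1})\in\Omega^{N-1}$ that are real at real points, with the supremum norm.
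We always put $z_N=0$.
Each $p_g$ lies in $\hh$ and has norm at most $B$.

A \emph{center} is a vector $c\in\rr^N$ with $c_N=0$ and $\|c\|_\infty\le\Lambda$.
It plays the role of a hidden rating.
Given a center, we write
$$\kappa_c=\kappa(\|c\|_\infty),\qquad u_a(z)=\tanh(z_a-c_a).$$
Thus $\|u_a\|\le1$ and $u_N=0$.

\begin{lemma}\label{lem:divide}
Let $c$ be a center.
\begin{enumerate}
\item[(a)] If $\|V\|\le1$, then $V=V(c)+\sum_{k<N}u_kU_k$, where $U_k\in\hh$ and $\|U_k\|\le8/\rho$.
\item[(b)] For each pair $g=(a,b)$, we have $u_a-u_b=(p_g-p_g(c))\,h_g$, where $h_g\in\hh$ and $\|h_g\|\le2/\kappa_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we use the classical telescoping (Hefer) decomposition.
Let
$$U_k(z)=\frac{V(c_1,\dots,c_{k-1},z_k,z_{k+1},\dots)-V(c_1,\dots,c_{k-1},c_k,z_{k+1},\dots)}{\tanh(z_k-c_k)}.$$
The denominator has only a simple zero at $z_k=c_k$, where the numerator vanishes, so $U_k$ is holomorphic.
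When $|z_k-c_k|\ge\rho/2$, the denominator has modulus at least $\rho/4$, so $|U_k|\le8/\rho$.
The maximum principle in $z_k$ extends this bound to the remaining disc.

For (b), let $w=(z_a-z_b)-(c_a-c_b)$.
By Lemma \ref{lem:curve},
$$|u_a(z)-u_b(z)|\le2\min(1,|w|)\qquad\text{and}\qquad|p_g(z)-p_g(c)|\ge\kappa_c\min(1,|w|).$$
So the quotient is holomorphic and bounded by $2/\kappa_c$ off the hyperplane $w=0$.
It extends across the hyperplane by Riemann's extension theorem.
\end{proof}

Part (a) reduces shrinking $V$ to shrinking the functions $u_k$.
Part (b) lets a game between $a$ and $b$ exchange some of $u_a$ for $u_b$.
Since $u_N=0$, it remains to route one unit from each player $k$ to player $N$, along whichever edges the scheduler provides.

\subsection{Finding a Center}

Fix $\delta\in(0,\frac12]$ and define
$$M(\ell)=C_0\left(\frac N{\delta\,\kappa(\ell)}\right)^{12},$$
where $C_0$ is a sufficiently large constant depending only on $B$.

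The \emph{pilot} does the following after each round $m=1,2,\dots$.
It chooses a spanning tree of frequent pairs.
For each tree edge $g$, it forms $\tilde p_g$ by adding to $\hat p_g$ a fresh uniform number from $[-\frac1m,\frac1m]$.\footnote{This perturbation is needed only for the running time bound in Lemma \ref{lem:time}.}
It then tries to solve the equations $p_g(c)=\tilde p_g$ along the tree, with $c_N=0$.
It stops if the solution exists, is a center, and satisfies $m\ge M(\|c\|_\infty)$.

\begin{lemma}\label{lem:pilot}
Let $\theta\in\Theta_L$ and $M_*=M(L+1)$.
The number $m$ of rounds used by the pilot satisfies $\Pr[m>x]\le e^{2-x/M_*}$ for all $x\ge0$.
With probability at least $1-\delta/2$, its center satisfies
\begin{equation}\label{eq:pilot2}
|p_g(c)-p_g(\theta)|\le BNm^{-1/4}/\kappa_c\quad\text{for all pairs }g.
\end{equation}
\end{lemma}
\begin{proof}
Say that round $i$ is \emph{$\xi$-bad} if some edge of the tree chosen after round $i$ has $|\tilde p_g-p_g(\theta)|\ge\xi$.
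For $\xi\ge2/i$, Lemma \ref{lem:frequent} bounds the probability of this by $N^2i\exp(-i\xi^2/(2N^2))$.

Let $\kappa_*=\kappa(L+1)$, and suppose that a round $i\ge M_*$ is not $(\kappa_*/N)$-bad.
For each tree edge $g=(a,b)$, apply (\ref{eq:star}) with $d=\theta_a-\theta_b$ and $x=d\pm1/N$.
This shows that $\tilde p_g$ lies between $\sigma(d-1/N)$ and $\sigma(d+1/N)$.
So $c$ exists, and $\|c-\theta\|_\infty\le1$.
Then $\|c\|_\infty\le L+1$, and the pilot stops.
Put $y=i\kappa_*^2/N^4$.
Since $i\ge M_*$, we have $y\ge i^{2/3}$ and $N^2\le i^{1/6}$, so for large $C_0$,
$$\Pr[m>i]\le i^{7/6}e^{-y/2}\le e^{-y/4}\le e^{-i/M_*}.$$
The stated tail bound follows by taking $i=\lfloor x\rfloor$ when $x\ge2M_*$, and it is trivial otherwise.

The pilot never stops before round $m_0=C_0(N/\delta)^{12}$.
A round $i\ge m_0$ is $i^{-1/4}$-bad with probability at most $i^{7/6}\exp(-i^{1/3}/2)\le i^{-2}$.
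These bounds sum to at most $\delta/2$.
If the last round $m$ is not $m^{-1/4}$-bad, then (\ref{eq:star}) with $d=c_a-c_b$ shows that each tree edge satisfies
$$\min\big(1,\,|(\theta_a-\theta_b)-(c_a-c_b)|\big)\le m^{-1/4}/\kappa_c<1.$$
Summing along tree paths and using $|\sigma'|\le B$ gives (\ref{eq:pilot2}).
\end{proof}

\subsection{Routing}

After a pilot of length $m$, we watch $m$ more rounds.
Set
$$\gamma=\frac\delta{2N^2},\qquad\eta=\frac3{\gamma m}.$$
Since $m\ge M(\|c\|_\infty)$, we have $\eta\le\gamma/2$ and $\eta\le\kappa_c/2$.
For each $k<N$, keep a vector $r^k\in\rr^N$.
Initially it is $1$ in coordinate $k$, $-1$ in coordinate $N$, and $0$ elsewhere.
When the pair $g_t=(a,b)$ is announced, and before its outcome is known, set
$$w^k_t=\begin{cases}\eta\operatorname{sign}(r^k_a-r^k_b)&\text{if }|r^k_a-r^k_b|\ge\gamma,\\0&\text{otherwise.}\end{cases}$$
Then subtract $w^k_t$ from $r^k_a$ and add it to $r^k_b$.

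\begin{lemma}\label{lem:route}
For every sequence of $m$ spanning trees and every $k$,
$$\sum_t|w^k_t|\le\frac2\gamma\qquad\text{and}\qquad\sum_t(w^k_t)^2\le\frac6{\gamma^2m}.$$
Moreover, $\|r^k\|_1\le2$ at all times, and $\|r^k\|_1\le\delta/2$ after the $m$ rounds.
\end{lemma}
\begin{proof}
A nonzero move brings two coordinates closer together and preserves their sum, so it does not increase $\|r^k\|_1$.
It decreases $\|r^k\|_2^2$ by at least $2\eta\gamma-2\eta^2\ge\eta\gamma$.
Hence there are at most $2/(\eta\gamma)=2m/3$ nonzero moves, which gives both sums.
In particular, some round has no move.
In that round, the coordinates of $r^k$ differ by less than $\gamma$ across every edge of a spanning tree.
They sum to $0$, so each has absolute value at most $N\gamma$.
Thus $\|r^k\|_1\le N^2\gamma=\delta/2$ from then on.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $G=32N/\rho$.
For every $\delta\in(0,\frac12]$, there is a $(G,\delta)$-shrinker for $\hh$.
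For $\theta\in\Theta_L$, its duration $P$ satisfies $\E e^{\lambda P}\le1+\delta$, where $\lambda=\delta/(30M_*)$.
In the full scale setting, the shrinker does not depend on $L$.
\end{lemma}
\begin{proof}
Run the pilot and then the routing phase.
Over the games of the routing phase, maintain
$$S^k_g=\sum_{t:\,g_t=g}w^k_t\big(X_t-p_g(c)\big),\qquad E_k=\sum_ar^k_au_a+\sum_gS^k_gh_g\in\hh.$$
If ever $\sum_g|S^k_g|>\delta\kappa_c/4$ for some $k$, report failure and make no further changes to any $r^k$ or $S^k_g$.
In either case, return
$$v=V(c),\qquad D=\sum_{k<N}U_kE_k,$$
with $U_k$ and $h_g$ as in Lemma \ref{lem:divide}.

\emph{(S1).}
Initially $E_k=u_k$.
By Lemma \ref{lem:divide}(b), a game with $g_t=g=(a,b)$ changes $E_k(z)$ by
$$-w^k_t\big(u_a(z)-u_b(z)\big)+w^k_t\big(X_t-p_g(c)\big)h_g(z)=w^k_t\,h_g(z)\big(X_t-p_g(z)\big).$$
So given the pilot, $E_k(\theta)$ is a martingale stopped at a bounded time, and its final mean is $u_k(\theta)$.
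Lemma \ref{lem:divide}(a) now gives (S1).

\emph{(S2).}
We have $\|E_k\|\le\|r^k\|_1+(2/\kappa_c)\sum_g|S^k_g|$.
By Lemma \ref{lem:route}, this is at most $\delta$ on success.
It is always at most $2+\delta/2+2\eta/\kappa_c\le4$.
Since $\|U_k\|\le8/\rho$, this gives (S2).

\emph{(S3).}
Condition on a pilot that satisfies (\ref{eq:pilot2}).
Let $Z^k_g$ be the martingale obtained from $S^k_g$ by replacing $p_g(c)$ with $p_g(\theta)$.
By Lemma \ref{lem:route} and $m\ge M(\|c\|_\infty)$,
$$\sum_g|S^k_g-Z^k_g|\le\frac2\gamma\cdot\frac{BNm^{-1/4}}{\kappa_c}=\frac{4BN^3}{\delta\kappa_c\,m^{1/4}}\le\frac{\delta\kappa_c}8.$$
Failure therefore requires some $|Z^k_g|$ to exceed $\delta\kappa_c/(8N^2)$.
By Doob's maximal inequality, summed over $k$ and $g$, this has probability at most
$$\left(\frac{8N^2}{\delta\kappa_c}\right)^2\sum_k\E\sum_t(w^k_t)^2\le\frac{1536N^9}{\delta^4\kappa_c^2\,m}\le\frac\delta2.$$
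Together with Lemma \ref{lem:pilot}, this gives (S3).

\emph{Duration.}
We have $P=2m$, so by Lemma \ref{lem:pilot},
\begin{equation*}
\E e^{\lambda P}-1=\int_0^\infty2\lambda e^{2\lambda x}\Pr[m>x]\,dx\le\frac{2\lambda e^2}{1/M_*-2\lambda}\le4e^2\lambda M_*\le\delta.\qedhere
\end{equation*}
\end{proof}

\subsection{Exponential Indifference}

We now use this shrinker in $\Flip$, with $\delta$ as in (\ref{eq:params}), and we charge $\lambda$ for each round watched.

\begin{proof}[Proof of Theorem \ref{thm:fast}(a)]
Work in the bounded setting.
Lemma \ref{lem:analytic} and Corollary \ref{cor:game} give virtual games with $\E e^{\tau/K}\le2$, where
$$K=A'/\lambda=30A'M_*/\delta.$$
Since $G=32N/\rho$, we have $1/\delta=O(N^{2\log_2A})$.
Thus $K=O(N^{12}\delta^{-13})=O(N^{c_0})$ for an absolute constant $c_0$, with implied constants depending only on $\sigma$ and $L$.

Use the system of Section \ref{sec:systems} with $k(n)=\lfloor n/(KN^2)\rfloor$.
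A round robin has at most $N^2/2$ games, so Markov's inequality gives
$$\Pr[T_{k(m)}>m]\le2^{k(m)N^2/2}e^{-m/K}\le e^{-m/(2K)}.$$
Summing over $m\ge n$ gives $\varepsilon_n\le4Ke^{-n/(2K)}$.
By (\ref{eq:late}) and $K'\ge9K$, we conclude that $\adv_n\le K'e^{-n/K'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Work in the full scale setting, where $\Flip$ does not depend on $L$.
For $a<N$, the function $V_a(z)=\tanh(z_a/2)$ has norm at most $1$, and $\Flip(V_a,1)$ returns a sign for $\frac12\tanh(\theta_a/2)=\sigma(\theta_a)-\frac12$.
Make these calls cyclically over $a<N$.
After $k$ cycles, let $H_k$ assign to player $a$ the rating $\sigma^{-1}(\frac12+\bar s_a)$, where $\bar s_a$ is the average of that player's signs.
Use $0$ if this is undefined, and for player $N$.
The signs are independent, their law does not depend on the scheduler, and $H_k\to\theta$ almost surely.

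Release these ratings as in Section \ref{sec:systems}, with $k(n)=\lfloor n/\ln(n+2)\rfloor$.
For $\theta\in\Theta_L$, Lemmas \ref{lem:flip} and \ref{lem:analytic} give
$$\Pr[T_{k(m)}>m]\le2^{Nk(m)}e^{-\lambda m},$$
where $\lambda>0$ depends only on $N$ and $L$.
Since $k(m)=o(m)$, we get $\varepsilon_n=e^{-\Omega(n)}$.
Hence $\adv_n=e^{-\Omega(n)}$, and $R_n\to\theta$ almost surely.
In particular the system is responsive, so Theorem \ref{thm:lower} gives the matching lower bound.
\end{proof}

\subsection{Necessity of Analyticity}

\begin{proof}[Proof of Theorem \ref{thm:fast}(b)]
For $s,t$ in the open interval $\sigma(\rr)$, define
$$F(s,t)=\sigma\big(\sigma^{-1}(s)+\sigma^{-1}(t)\big).$$
We first show that $F$ is real analytic.
In every round, let player $1$ play $2$, and let players $2,\dots,N-1$ play $N$.
Take $\theta=(\theta_1,\theta_2,0,\dots,0)$ with $\sigma(\theta_1-\theta_2)=s$ and $\sigma(\theta_2)=t$, and take $L>\|\theta\|_\infty$.
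Near $(s,t)$, the virtual game for $(1,N)$ outputs $1$ with probability $F=\sum_nF_n$, where $F_n$ is the probability that it outputs $1$ after exactly $n$ rounds.
Each $F_n$ is a nonnegative combination of the monomials $s^i(1-s)^{n-i}t^j(1-t)^{n-j}$.
So for any $\varepsilon>0$, we have $|F_n|\le(1+\varepsilon)^{2n}F_n(s,t)$ on a small enough complex neighborhood of $(s,t)$.
Since $F_n(s,t)$ decays exponentially, the series converges uniformly on some such neighborhood, and $F$ is analytic.

The operation $F$ is associative, with identity $\frac12$.
Let $\omega(s)=\partial_2F(s,\frac12)$, so that $\omega(\frac12)=1$.
Differentiating $F(F(s,t),r)=F(s,F(t,r))$ in $r$ at $r=\frac12$ gives
$$\omega(F(s,t))=\partial_2F(s,t)\,\omega(t).$$
Near $\frac12$, the function $\phi(s)=\int_{1/2}^sdr/\omega(r)$ is analytic with positive derivative.
By the last display, $\phi(F(s,t))-\phi(t)$ does not depend on $t$, so it equals $\phi(s)$.
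Thus $\phi\circ\sigma$ is additive, continuous and strictly increasing near $0$.
It is therefore linear there, with positive slope.
So $\sigma$ is analytic near $0$, and $\sigma'(0)>0$.

For any $x$, the identity $\sigma(x+y)=F(\sigma(x),\sigma(y))$ now shows that $\sigma$ is analytic near $x$.
Differentiating $\sigma(y)=F(\sigma(-x),\sigma(x+y))$ at $y=0$ shows that $\sigma'(x)\ne0$, and so $\sigma'(x)>0$.
\end{proof}

\appendix

\section{Extra Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
For $x=\xi+i\zeta$ with $|\zeta|\le\frac14$, put $s=\sinh^2\xi+\sin^2\zeta\ge|x|^2/2$.
Then $|\sinh x|^2=s$ and $|\cosh x|^2=s+\cos2\zeta\in[s+\frac12,s+1]$.
So $|\tanh'x|=|\cosh x|^{-2}\le2$, and
$$1\ge|\tanh x|^2\ge\frac s{s+1}\ge\frac{\min(1,|x|)^2}3.$$

In the bounded setting, choose $\rho$ so small that $\sigma$ is holomorphic near the closure of the rectangle $\Omega-\Omega$, with $\operatorname{Re}\sigma'\ge\kappa_0$ there for some $\kappa_0\in(0,1]$.
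Integrating $\sigma'$ along the segment from $d$ to $x$ gives $|\sigma(x)-\sigma(d)|\ge\kappa_0|x-d|$.
So we can take $\kappa\equiv\kappa_0$, and $B$ exists by compactness.

In the full scale setting, take $\rho=\frac14$.
Since $\sigma(x)=\frac12+\frac12\tanh(x/2)$, we can take $B=1$.
With $w=(x-d)/2$, the addition formula for $\tanh$ gives
$$\sigma(x)-\sigma(d)=\frac{\tanh w}{2\cosh^2(d/2)\,\big(1+\tanh(d/2)\tanh w\big)}.$$
Its modulus is at least $\min(1,|x-d|)/(16\cosh^2(d/2))$.
So we can take $\kappa(\ell)=1/(16\cosh^2\ell)$.
\end{proof}

\begin{lemma}\label{lem:time}
Count each of the following as one operation: an arithmetic operation or comparison on reals, a uniform random draw, an evaluation of $\sigma$, $\sigma^{-1}$ or $\tanh$, and the processing of one input coin by either of the two factories (which do not depend on $N$).
For fixed $\sigma$ and $L$, with rounds given as spanning trees, the virtual game of Theorem \ref{thm:fast}(a) uses $\mathrm{poly}(N)$ operations in expectation.
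\end{lemma}
\begin{proof}
The pilot and the routing use $\mathrm{poly}(N)$ operations per round, and $\E\tau\le K$.
We store each remainder $D$ symbolically, by recording $c$, the numbers $r^k_a$ and $S^k_g$, and a pointer to $V$.
The only values of these functions that the procedure needs are the numbers $v=V(c)$.

By the formulas in Lemma \ref{lem:divide}, one evaluation of $D$ takes $N$ evaluations of $V$ and $O(N^3)$ other operations.
The denominators in these formulas are almost surely nonzero.
Indeed, $D$ is evaluated only at points whose coordinates come from later centers, and because of the pilot's perturbation, each center has a density on $\rr^{N-1}$ given the past.
So if a shrinker run has $s$ shrinker runs among its ancestors, computing its value $v$ takes $O(N^{s+3})$ operations.

Give each call to $\Flip$ the weight $N^s$, where $s$ is the number of shrinker runs among its ancestors.
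Let $W_j$ be the supremum, over inputs and schedulers, of the expected total weight of a top-level call $\Flip(V,j)$ and its descendants.
The doubler reads at most $A$ coins in expectation, and $Nq\le\frac14$.
So one step of the recursion gives
$$W_j\le1+AW_{j+1}\quad(j<J),\qquad W_J\le1+\tfrac14(W_J+\delta W_1).$$
Apply these to the truncated procedures from Lemma \ref{lem:flip}, giving oracle calls weight $0$.
Since $A\ge2$ and $\delta A^J=\frac18$, induction on the truncation depth gives $W_j\le3A^{J-j}-1$.
By monotone convergence, the same bound holds for $\Flip$.
Finally, $A^J=\mathrm{poly}(N)$, and a virtual game makes at most $A'$ top-level calls in expectation.
\end{proof}

\end{document}
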